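# Instance-optimal learning from the Glauber dynamics, and the exact observation time on lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising model of bounded degree on $p$ nodes can be learned by watching its Glauber dynamics for time $O(\log p)$. We ask how long one must watch a *given* model, to leading order, and whether an efficient algorithm can finish by then.

Our main result covers trees, planar graphs, lattices and every other hyperfinite class of bounded degree, at any temperature and from any initial state. One polynomial-time algorithm competes with every rival, including rivals that have unlimited computation and know the model up to the names of the nodes. Given extra observation time $\varepsilon\log p$, it finds all but $\varepsilon p$ of the edges that the rival finds.

For the ferromagnet on the $D$-dimensional torus we compute the optimal time. Recovery passes from almost no edges to almost all at $T=(\log p)/\mathcal I$, where $\mathcal I$ is the transfer entropy rate into a spin from its neighbors.

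## I. Introduction

When data come from a running system, such as a network of neurons or of agents in a game, the cost of an experiment is its duration. Bresler, Gamarnik and Shah [1] showed that the graph of an Ising model can be recovered from a Glauber trajectory of duration $O(\log p)$, with no mixing assumption. They also showed that the order $\log p$ is necessary.

Their bounds concern the worst graph, and the two constants are far apart. This leaves open when the edges of a particular graph become visible. It also leaves open whether they can be found efficiently at that moment. The test of [1] examines one pair of nodes at a time, while the best possible estimator weighs all arrangements of the nodes together.

We show that if the graph can be cut into bounded pieces by deleting few edges, then a convex program does essentially as well as the best estimator.

### A. Observation time in graphical model learning

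The results of [1] have been extended to parameter estimation [2], [3], to higher-order interactions [4], and to trajectories in which only the flips are seen [5]. Gaussian analogues appear in [6], [7]. These works bound the observation time up to factors that depend on the degree and the couplings, or at best up to absolute constants. The same is true of the standard lower bounds for i.i.d. samples, for both exact [8] and approximate [9] recovery.

We know of no earlier result for the Glauber dynamics that identifies the leading constant or attains it instance by instance.

### B. Main results

Theorem 1 gives the instance-optimal algorithm. It allows couplings of either sign and assumes neither mixing nor correlation decay. Its guarantee is for all but $\varepsilon p$ edges, and the exponent of its runtime depends on $\varepsilon$ and on the model class.

Theorem 2 gives the exact threshold on the torus, in every dimension, at every positive temperature and from every initial state. At high temperature it implies that one update per node is worth about two independent samples or more.

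Theorem 3 shows that Theorem 1 is false for the class of all bounded-degree graphs, even with unlimited computation.

### C. Other related work

The benchmark of a rival who knows the answer up to relabeling comes from distribution estimation [10], [11]. Thresholds at which a mutual information crosses $\log p$ are familiar from database alignment [12]. Deducing that nothing can be recovered from closeness to a null model follows the literature on all-or-nothing transitions [13].

Our convex program is a tensor version of matrix scaling, which approximates permanents within a simply exponential factor [14]. For tensors we use an average-case substitute for that fact, Lemma 2, which is the main new step. Our edge test is a variant of the one in [1].

Transfer entropy was introduced by Schreiber [15]. Versions of it were studied for the Glauber dynamics by Barnett et al. [16].

### D. Outline

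Section II states the problem. Section III gives the algorithm and its analysis. Section IV treats lattices, and Section V proves the lower bound for general graphs.

## II. Problem statement

### A. Ising model

Let $G$ be a graph with $p$ nodes and maximum degree at most $d$. The couplings satisfy $\alpha\le|\theta_{ij}|\le\beta$ on edges and vanish elsewhere. The field at $i$ is $h_i=\sum_j\theta_{ij}\sigma_j$.

A class of such graphs is *hyperfinite* if for every $\rho>0$ there is a $k$ such that each member can be cut into components of at most $k$ nodes by deleting at most $\rho p$ edges. Examples are forests, planar graphs, graphs excluding a fixed minor [17], and subgraphs of tori of fixed dimension. The unions of cliques used for the lower bound in [1] are also hyperfinite.

List the nodes component by component and cut the list after every $K$ entries. This gives the form of the property that we use:

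**(H)** For every $\rho>0$ and all large $K$, each member with $K\mid p$ has a partition into *blocks* of exactly $K$ nodes with at most $\rho p$ edges between blocks.

### B. The Glauber dynamics

The process starts from an arbitrary configuration $\sigma^0$. Each node has an independent Poisson clock of rate one. When the clock of $i$ rings, a fresh uniform number $\omega\in[-1,1]$ is drawn, and $\sigma_i$ is set to $+1$ if $\omega<\tanh h_i$ and to $-1$ otherwise. Either value has probability at least $\kappa=\frac12e^{-2\beta d}$.

The *record* of a node on $[0,T]$ consists of its initial spin, its update times and the values drawn. Let $\lambda$ be the law of a record whose times are Poisson and whose spins are independent fair signs. With respect to $\lambda^{\otimes p}$, the records of the dynamics have density
$$
2^p\,\mathbf 1\{\text{initial spins}=\sigma^0\}\prod_{\text{updates }(i,t)}\bigl(1+\sigma_i^t\tanh h_i(\sigma^t)\bigr).\tag{1}
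$$
The logarithm of each factor is $2$-Lipschitz in $h_i$.

### C. Graphical model learning

The nodes receive names in $[p]$ through a uniformly random bijection $\pi$, independent of the dynamics. This makes no difference to an algorithm that treats all names alike. The data $X=(X_1,\dots,X_p)$ are the records on $[0,T]$, indexed by name, and $E$ is the set of pairs of names joined by an edge. We write $\ell_\pi$ for the density of $X$ given $\pi$, and $\bar\ell=\frac1{p!}\sum_\pi\ell_\pi$.

A *rival* is any map, possibly randomized, from $X$ to a set $R$ of at most $dp$ pairs. It may depend on $G$, $\theta$ and $\sigma^0$, so it lacks only $\pi$. Our algorithm knows $d,\alpha,\beta$ and the hyperfinite class, but not the model.

"With high probability" means with probability $1-o(1)$ as $p\to\infty$. Logarithms are natural, $H$ is entropy, and $H_2$ is the binary entropy function. We will use the data processing inequality in the form
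$$
P(\mathcal E)\log\frac1{Q(\mathcal E)}\le \mathrm{KL}(P\|Q)+\log2 .\tag{2}
$$

## III. Structure learning algorithm

### A. Idealized algorithm

Anything a rival can know about $E$ is contained in the posterior law of $\pi$. If we could sample the names occupying a block from this posterior, we could test the pairs among them on a short additional stretch of data. We replace this sampler by an explicit distribution on $K$-element subsets of $[p]$.

Let $\mathcal M$ be the finite set of Ising models on $[K]$ with all couplings in $\rho\mathbb Z\cap[-\beta,\beta]$, each taken with every initial state. Let $f$ be the average of their densities (1). It is a positive symmetric probability density on $K$-tuples of records.

For $z\in\mathbb R^p$ write $z(A)=\sum_{v\in A}z_v$, and define
$$
Z=\sum_{|A|=K}f(X_A)e^{-z(A)},\qquad x(A)=\frac{f(X_A)e^{-z(A)}}{Z},\qquad \Psi(z)=z([p])+\frac pK\log\frac Z{p^K}.
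$$
The function $\Psi$ is convex. At a minimizer, all nodes are equally likely to belong to a set drawn from $x$. For every $z$ and every partition $\mathcal P$ of $[p]$ into $K$-sets, the definitions give
$$
\prod_{A\in\mathcal P}f(X_A)=p^p\,e^{\Psi(z)}\prod_{A\in\mathcal P}x(A).\tag{3}
$$

We assume that $K\mid p$. Otherwise the algorithm simulates fewer than $K$ extra isolated nodes with fixed names, which affects the estimates below only through their factors $e^{O(p)}$.

### B. Testing edges

We need a test whose errors on many pairs can be controlled jointly.

**Lemma 1.** *There are $g,s_0>0$, depending only on $d,\alpha,\beta$, and a test that reads the records of two nodes on an interval of length $s\ge s_0$, such that the following hold from any configuration at the start of the interval.*

1. *An edge fails with probability at most $e^{-gs}$.*
2. *Any $m$ disjoint non-edges all pass with probability at most $e^{-gsm}$.*

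*Proof.* Put $a=\alpha\kappa^4$ and $L=a/(8d)$, and take $n=\lfloor s/L\rfloor$ consecutive slots of length $L$. A slot is *active* for the pair $i<j$ if the two clocks ring exactly three times in it, in the order $i,j,i$. This has probability $q=e^{-2L}L^3/6$.

In an active slot let $u,u'$ be the two values drawn by $i$, and let $v,v'$ be the spin of $j$ before and after its update. Set $Y=(u'-u)(v'-v)/4$. In other slots set $Y=0$. The pair *passes* if the average of $Y$ over the slots has absolute value at least $aq$.

Let $\tilde Y$ be the value that $Y$ would take, with the same clocks and random numbers at $i$ and $j$, if all other spins were frozen during the slot. Let $\Delta$ indicate that the slot is active and some other neighbor of $i$ or $j$ is updated in it. Then
$$
|Y-\tilde Y|\le2\Delta,\qquad \mathbb E[2\Delta]\le4dLq=aq/2 .
$$

Write $p_i(\cdot|\cdot)$ and $p_j(\cdot|\cdot)$ for the update probabilities of each node given the other in the frozen system. Suppose that $v=-1$; the other case follows by reversing all spins. In an active slot, $\tilde Y$ equals $+1$ and $-1$ with probabilities
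$$
P_+=p_i(-|-)\,p_j(+|-)\,p_i(+|+),\qquad P_-=p_i(+|-)\,p_j(+|+)\,p_i(-|+).
$$
Both $p_i$ and $p_j$ have odds ratio $e^{4\theta_{ij}}$, so $P_-/P_+=p_j(-|+)/p_j(-|-)$. Hence
$$
P_+-P_-=P_+\,\frac{p_j(-|-)-p_j(-|+)}{p_j(-|-)} .
$$
This vanishes for a non-edge. For an edge, the numerator has the sign of $\theta_{ij}$ and magnitude at least $\alpha\,\mathrm{sech}^2(\beta d)\ge2\alpha\kappa$, while $P_+\ge\kappa^3$. Thus $\mathrm{sign}(\theta_{ij})Y$ has conditional mean at least $3aq/2$ in every slot, and Azuma's inequality gives (1).

For (2), greedily select $m_0\ge m/(2(d+1)^2)$ of the pairs with disjoint closed neighborhoods, and fix a sign for each. Given the configuration at the start of a slot, their variables $\pm\tilde Y+2\Delta$ are independent, lie in $[-1,3]$, have mean at most $aq/2$, and dominate $\pm Y$. The Hoeffding–Azuma inequality and a union bound over the signs show that all selected pairs pass with probability at most
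$$
2^{m_0}\exp\bigl(-m_0n(aq)^2/32\bigr).
$$
This gives (2) for suitable $g$ and $s_0$. ∎

### C. Structure learning algorithm

Fix $0<\varepsilon\le\frac12$. If $T>(3/g)\log p$, we test every pair on an interval of length $(3/g)\log p$, which returns $E$ exactly with high probability. From now on, therefore, $T\le(3/g)\log p$.

There is then a constant $C_1=C_1(g)$ such that, with high probability, no node has more than $C_1\log p$ updates in $[0,T]$. The algorithm aborts if this fails. Set
$$
\gamma=\frac{g\varepsilon^4}{600d^3},\qquad \rho=\min\Bigl\{\frac\varepsilon4,\frac{\gamma}{4C_1(d+2\beta)}\Bigr\},
$$
$$
m=\Bigl\lceil\frac{\varepsilon K}{16d}\Bigr\rceil,\qquad m'=\Bigl\lceil\frac{\varepsilon m}d\Bigr\rceil,\qquad b=\frac{g\varepsilon m'}3 ,
$$
where $K$ is a constant large enough that (H) holds and $b\ge3$.

> **Algorithm ScaleAndTest**
>
> 1. From the records on $[0,T]$, find $z$ with $\Psi(z)\le\inf\Psi+1$, and form $x$.
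> 2. Apply the test of Lemma 1 to every pair on $(T,T+\varepsilon\log p]$.
> 3. Set $\widehat E=\varnothing$. Call a $K$-set *eligible* if it contains $m$ disjoint passing pairs that are not in the current $\widehat E$.
> 4. While the eligible sets have $x$-mass at least $p^{-b}$, draw a set from $x$ conditioned on being eligible, and add $m$ such pairs to $\widehat E$.
> 5. Output $\widehat E$.

**Theorem 1.** *Fix $d,\alpha,\beta,\varepsilon$ and a hyperfinite class. ScaleAndTest runs in time $p^{O(K)}$. For every model on a graph of the class, every initial state, every $T$, and every rival $R$ that sees $[0,T]$, with high probability*
$$
|\widehat E\setminus E|\le\varepsilon p\qquad\text{and}\qquad|(R\cap E)\setminus\widehat E|\le\varepsilon p .
$$

We begin with the runtime. Only Step 1 needs comment. The bound on the number of updates gives $|\log f(X_A)|=O(\log p)$.

Adding a constant to $z$ does not change $\Psi$, so we may impose $z([p])=0$. Averaging over the sets that contain, or avoid, a given node then shows that $\max_A(-z(A))\ge\|z\|_\infty/p$. Consequently $\Psi(z)\le\Psi(0)$ forces $\|z\|_\infty=O(p\log p)$. Since $\|\nabla\Psi\|_\infty\le p$, the subgradient method finds $z$ in polynomially many steps.

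Correctness rests on the next lemma. Although $z$ is fitted to the data, $e^{\inf\Psi}$ has total mass only $e^{O(p)}$. It therefore cannot be much larger than the true density of the data.

**Lemma 2.** *For every positive symmetric probability density $f$ on $K$-tuples of records,*
$$
\int e^{\inf\Psi}\,d\lambda^{\otimes p}\le(2e)^p .
$$

*Proof.* For $|A|<K$ let $f(X_A)$ denote the corresponding marginal of $f$, with $f(X_\varnothing)=1$. For $k\le p$ and $z\in\mathbb R^k$ put
$$
\Phi_k(z)=z([k])+\sum_{A\subseteq[k],\ 1\le|A|\le K}y_A,\qquad y_A=p^{1-|A|}f(X_A)e^{-z(A)} .
$$
The singleton terms make $\Phi_k$ coercive, so it attains its minimum $\Phi_k^*$. Fix the minimizer $z$, which is a function of $X_1,\dots,X_k$. Vanishing of the gradient gives $\sum_{A\ni v}y_A=1$ for every $v\in[k]$. Hence $\sum_Ay_A\le k\le p$.

Now add node $k+1$ and keep the first $k$ coordinates fixed. We have
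$$
\Phi_{k+1}(z,t)=\Phi_k^*+t+e^{-t}w(X_{k+1}),
$$
where
$$
w(X_{k+1})=\sum_{A\subseteq[k],\ |A|<K}p^{-|A|}f(X_{A\cup\{k+1\}})e^{-z(A)} .
$$
Choosing $t=\log w$ gives $e^{\Phi_{k+1}^*}\le e\cdot e^{\Phi_k^*}\,w(X_{k+1})$. The marginals are consistent, so
$$
\int w\,d\lambda=1+\frac1p\sum_{1\le|A|<K}y_A\le2 .
$$
Induction from $\Phi_0^*=0$ yields $\int e^{\Phi_p^*}\,d\lambda^{\otimes p}\le(2e)^p$. Finally $\Psi\le\Phi_p$, because $\frac pK\log t\le pt$ for $t=Z/p^K$. ∎

It follows that the posterior is dominated by independent draws from $x$, up to a factor that is small on the scale $p\log p$. Fix blocks $B_1,\dots,B_{p/K}$ of $G$ as in (H).

**Lemma 3.** *With high probability, simultaneously for all bijections $\pi'$,*
$$
\mathbb P(\pi=\pi'\mid X)\le e^{\gamma p\log p}\prod_kx(\pi'(B_k)).
$$

*Proof.* Delete the edges between blocks, and round the remaining couplings toward zero to multiples of $\rho$. The maximal changes in the fields sum to at most $(d+2\beta)\rho p$. By (1), the log-density changes by at most
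$$
2C_1(d+2\beta)\rho\,p\log p\le\tfrac\gamma2\,p\log p .
$$
The new density is a product over blocks of densities from $\mathcal M$, each at most $|\mathcal M|f$. By (3),
$$
\ell_{\pi'}(X)\le e^{\frac\gamma2p\log p}\,|\mathcal M|^{p/K}\,p^p\,e^{\Psi(z)}\prod_kx(\pi'(B_k)).
$$

Since $X$ has density $\bar\ell$, Lemma 2 gives $\mathbb E[e^{\inf\Psi}/\bar\ell(X)]\le(2e)^p$. By Markov's inequality, $e^{\Psi(z)}\le(3e)^p\,\bar\ell(X)$ with high probability. Divide the last display by $p!\,\bar\ell(X)$ and use $p^p/p!\le e^p$. ∎

We can now show that the algorithm finds nearly all of any set of edges that is not extremely unlikely under the posterior. For a fixed set $F$ of pairs, let $\mathrm{post}(F)=\mathbb P(F\subseteq E\mid X)$.

**Lemma 4.** *With high probability, $|\widehat E\setminus E|\le\varepsilon p$, and $|F\setminus\widehat E|\le\varepsilon p$ for every $F\subseteq E$ with $\mathrm{post}(F)\ge e^{-\gamma p\log p}$.*

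*Proof.* Call a $K$-set *bad* if it contains $m'$ disjoint passing non-edges. Given $\pi$ and $X$, Lemma 1 bounds the expected $x$-mass of the bad sets by $K^{2m'}p^{-3b}$. With high probability this mass is at most $p^{-2b}$. In that case each draw in Step 4 is bad with probability at most $p^{-b}$.

There are at most $p^2$ draws and $b\ge3$, so with high probability none is bad. Each round then adds $m$ pairs, of which at most $m'-1<\varepsilon m/d$ are non-edges. Hence $(1-\varepsilon/d)|\widehat E|\le|E|\le dp/2$. This gives $|\widehat E|\le dp$, and so $|\widehat E\setminus E|\le\varepsilon p$.

For the second claim, assume the conclusion of Lemma 3, and assume that at most $\varepsilon p/2$ edges fail the test. Both hold with high probability. Suppose that $F\subseteq E$ and $|F\setminus\widehat E|>\varepsilon p$ at termination. Let $F^*$ consist of the passing edges in $F\setminus\widehat E$, so that $|F^*|>\varepsilon p/2$.

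Consider any $\pi'$ under which all pairs of $F^*$ are edges. Since $\rho\le\varepsilon/4$, at least $\varepsilon p/4$ of these pairs lie inside the sets $\pi'(B_k)$. If such a set is not eligible, then $F^*$ has no matching of size $m$ in it, so it contains at most $2d(m-1)<\varepsilon K/8$ pairs of $F^*$.

The eligible sets $\pi'(B_k)$ therefore contain at least $\varepsilon p/8$ pairs of $F^*$. Each contains at most $dK/2$, so there are at least $\varepsilon p/(4dK)$ of them.

At termination the eligible sets have mass less than $p^{-b}$. Each list of block images arises from $(K!)^{p/K}$ bijections. Summing the bound of Lemma 3 gives
$$
\mathrm{post}(F)\le e^{\gamma p\log p}\,(K!)^{p/K}\,2^{p/K}\,p^{-b\varepsilon p/(4dK)} .
$$
Our choices give $b\varepsilon/(4dK)\ge g\varepsilon^4/(192d^3)\ge3\gamma$. Thus $\mathrm{post}(F)<e^{-\gamma p\log p}$ for large $p$. ∎

*Proof of Theorem 1.* Condition on $X$ and on the rival's coins. The set $R\cap E$ has at most $2^{dp}$ possible values. Except with probability $2^{dp}e^{-\gamma p\log p}=o(1)$, it takes a value $F$ whose conditional probability is at least $e^{-\gamma p\log p}$. Such an $F$ has $\mathrm{post}(F)\ge e^{-\gamma p\log p}$, and Lemma 4 applies. ∎

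## IV. The observation time on lattices

Theorem 1 attains the optimal time without saying what it is. We now compute it for the $D$-dimensional torus with equal sides, $p$ sites and all couplings equal to $\beta>0$. Here $d=2D$.

Let $\mu^\pm$ be the plus and minus Gibbs measures on $\mathbb Z^D$. For the stationary dynamics started from $\mu^+$, define
$$
H_{\rm own}=\lim_{\tau\to\infty}\frac1\tau H\bigl(\text{values drawn at the origin in }[0,\tau]\ \big|\ \text{its update times}\bigr),
$$
$$
H_{\rm nbr}=H_{\mu^+}(\sigma_0\mid\text{neighbors of }0),\qquad\mathcal I=H_{\rm own}-H_{\rm nbr}.
$$
The limit exists by subadditivity. The transfer entropy rate $\mathcal I\ge0$ measures how much better an update is predicted from the neighbors than from the spin's own past.

**Theorem 2.** *For all $D\ge1$ and $\beta>0$ we have $\mathcal I>0$. Observe the dynamics for time $c\log p$, from any initial state.*

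1. *If $c>1/\mathcal I$, then for every $\varepsilon>0$ a polynomial-time algorithm achieves $|\widehat E\triangle E|\le\varepsilon p$ with high probability.*
2. *If $c<1/\mathcal I$, then $|R\cap E|/p\to0$ in probability for every rival $R$.*

We use three known facts about this model on $\mathbb Z^D$.

- The dynamics is monotone, and from the all-plus state it converges to $\mu^+$, which is ergodic under translations [18, Chs. III–IV].
- Every translation-invariant stationary measure is a Gibbs measure. This is Holley's theorem; see [18, Section IV.5].
- Every translation-invariant Gibbs measure is a mixture of $\mu^+$ and $\mu^-$, at every $\beta$ [19], [20].

We also use an elementary consequence of the concavity of $H_2$:

**(C)** Suppose that two sequences of values share a rate-one clock for time $t$, and that they disagree in at most $\zeta t$ places in expectation, where $\zeta\le\frac12$. Then the entropy of either, given the other and the clock, is at most $tH_2(\zeta)$.

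### A. Reduction to independent runs

A *run* is the dynamics for time $\tau$ from the all-plus state. In this subsection and the next, $T=c\log p$ for an arbitrary fixed $c>0$.

**Lemma 5.** *Let $\zeta>0$, let $\tau$ be large, and put $n=\lfloor T/\tau\rfloor-1$. For large $p$ there are $n$ consecutive windows of length $\tau$ in $[0,T]$, and a coupling of the trajectory with $n$ i.i.d. runs on the torus, with the following properties. Run $k$ uses the clocks of window $k$. After the values at each site in each window are multiplied by a suitable sign, the expected number of updates at which the trajectory and the runs disagree is at most $\zeta pT$.*

*Proof.* Choose a site $v$ and a time $t\in[0,n\tau)$ uniformly, and view $\sigma^t$ from $v$. Every subsequential local limit of its law is translation invariant. It is also stationary, because $n\tau\to\infty$. It is therefore a mixture of $\mu^+$ and $\mu^-$.

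If $\mu^+=\mu^-$, put $s(u,t)=1$. Otherwise let $s(u,t)$ be the majority sign of $\sigma^t$ in the cube of radius $r$ about $u$. Let $p\to\infty$ and then $r\to\infty$. By ergodicity, $s(\cdot,t)$ is constant on any fixed neighborhood of $v$ with probability tending to one, and $s(v,t)\sigma^t$ converges locally to $\mu^+$.

Start a run at time $t$ with the same clocks, replacing each random number $\omega$ at a site $u$ by $s(u,t)\omega$. In time $\tau$ a site is influenced by only finitely many others. So, in the same limit, the run and the signed trajectory at $v$ converge to the monotone coupling on $\mathbb Z^D$ of the all-plus process and the stationary $\mu^+$ process.

In that coupling the expected number of disagreeing updates at a site is
$$
\frac12\int_0^\tau\bigl(\mathbb E_+\tanh h_0(\sigma^u)-\mathbb E_{\mu^+}\tanh h_0\bigr)\,du=o(\tau).\tag{4}
$$
Write $t=t_0+k\tau$ with $t_0\in[0,\tau)$, and fix a $t_0$ for which the expected disagreement is at most its average. The signs are determined at the start of each window, so the modified random numbers are again fresh uniforms. The runs are therefore i.i.d. ∎

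Let $S_i$ and $C_i$ be the spins and the clock in the record $X_i$, and write $S,C$ for the full collections. The signs in Lemma 5 cost at most $(T/\tau)\log2$ in entropy per node, and the updates outside the windows cost $O(\tau)$.

Consequently, for any $\xi>0$, (C) lets us choose $\zeta$ and $\tau$ so that, given $C_i$, the sequence $S_i$ and that node's values in the runs each have entropy at most $\xi T$ given the other. By (4) and (C), the values of one site in one run have entropy $\tau(H_{\rm own}+o_\tau(1))$ given its clock. As $\xi$ is arbitrary,
$$
H(S_i\mid C_i)\le T(H_{\rm own}+o(1)).\tag{5}
$$

The chain rule over updates, together with the local limit in the proof of Lemma 5, also gives
$$
H(S\mid C,\pi)=pT(H_{\rm nbr}+o(1)).\tag{6}
$$
Here we used that $\mu^+$ and $\mu^-$ have the same value of $H_{\rm nbr}$.

### B. Bound on the posterior entropy

**Lemma 6.** $H(\pi\mid X)\le p(\log p-T\mathcal I)_++o(p\log p)$.

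*Proof.* Fix $\xi>0$ and consider a run on $\mathbb Z^D$. For a cube $\Lambda$, the divergence of the joint law of its records from the product of their marginals is
$$
\sum_{v\in\Lambda}H(S_v\mid C_v)-H(S_\Lambda\mid C_\Lambda).
$$
In the last term, an interior site contributes $\tau(H_{\rm nbr}+o_\tau(1))$ and a boundary site contributes at most $\tau\log2$. For large $\Lambda$ and $\tau\ge1$, the divergence therefore exceeds $|\Lambda|\tau(\mathcal I-\xi)$.

Divergence is the supremum of its values over finite quantizations. So we can replace each record by a symbol $W_v$ from a finite alphabet, using the same rule at every site, and keep this inequality. Put
$$
M(A)=\sum_{v\in A}H(W_v)-H(W_A),\qquad J=H(W_0)-H(W_0\mid W_v,\ v\prec0),
$$
where $\prec$ is the lexicographic order. The chain rule in this order and translation invariance give
$$
M(A)\le(|A|-1)J\ \text{ for nonempty finite }A,\qquad M(B)/|B|\to J\ \text{ along cubes }B.\tag{7}
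$$
In particular $J\ge\tau(\mathcal I-\xi)$. Fix a cube $B$ with $N$ sites and $M(B)\ge N(J-\xi)$. Let $\nu$ be the law of $W_B$.

Return to the torus, where Lemma 5 gives each site $n$ symbols. Call an ordered $N$-tuple of distinct sites *plausible* if the empirical law of its $n$ symbol vectors is within total variation distance $\eta$ of $\nu$. We bound the expected number of plausible tuples.

Link two sites of a tuple when their distance is at most $r$. There are $O(p^k)$ tuples with $k$ linked components. For large $r$, the symbols of the different components have a joint law that is uniformly close to a product. The components split the coordinates $B$ into sets $A_1,\dots,A_k$. By (7), the divergence of $\nu$ from any product law over these sets is at least
$$
M(B)-\sum_jM(A_j)\ge N(J-\xi)-(N-k)J=kJ-N\xi .
$$

Divergence is jointly lower semicontinuous on the finite simplex. For large $r$ and small $\eta$, every law within $\eta$ of $\nu$ therefore has divergence at least $kJ-2N\xi$ from the true law of the tuple. By the method of types, the tuple is plausible with probability at most $n^{O(1)}e^{-n(kJ-2N\xi)}$.

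Summing over $1\le k\le N$, the expected number of plausible tuples is at most
$$
\exp\bigl(N(\log p-nJ)_++2N\xi n+o(\log p)\bigr).\tag{8}
$$

Tile all but $o(p)$ sites by translates of $B$. Each translate is plausible with high probability. Given the symbols indexed by name, we can describe $\pi$ by giving, for each plausible tile, its position in the list of plausible tuples, and naming the remaining sites directly. By (8) and Jensen's inequality, this takes at most
$$
p(\log p-nJ)_++2\xi pT+o(p\log p)
$$
nats on average.

The symbols themselves have entropy at most $\xi pT$ given $X$, by the discussion after Lemma 5. Finally $nJ\ge T(\mathcal I-\xi)-O(1)$, and $\xi$ is arbitrary. ∎

### C. Proof of Theorem 2

*Below the threshold.* Suppose that $c\mathcal I<1$, and choose $c'>c$ with $c'\mathcal I<1$. Let $P$ be the law of the records up to time $T'=c'\log p$, and let $Q$ be the product of its $p$ marginals. The clocks have the same law under both, so
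$$
\mathrm{KL}(P\|Q)=\sum_iH(S_i\mid C_i)-H(S\mid C,\pi)-\log p!+H(\pi\mid X).
$$
By (5), (6) and Lemma 6, all applied at time $T'$, this is $o(p\log p)$.

Fix $\eta>0$. Let $\mathcal E$ be the event that $R$, computed from the records up to time $c\log p$, contains $\eta p$ disjoint pairs that pass the test on $(c\log p,T']$.

Under $Q$ the records come from $p$ independent copies of the torus, so every pair is a non-edge of their disjoint union. Condition on the locations of the nodes and on the past at time $c\log p$. Lemma 1 gives
$$
Q(\mathcal E)\le2^{dp}\exp\bigl(-g(c'-c)\eta\,p\log p\bigr).
$$
By (2), $P(\mathcal E)\to0$.

With high probability all but $o(p)$ edges pass the test. In that case $|R\cap E|\ge4d\eta p$ implies $\mathcal E$, because $E$ has maximum degree $d$. This proves part 2.

If $\mathcal I$ were zero, this argument would apply to every $c$. That is impossible, since Lemma 1 recovers $E$ when $c=3/g$. Hence $\mathcal I>0$.

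*Above the threshold.* Choose $1/\mathcal I<c'<c$. Run ScaleAndTest with $T=c'\log p$ and with accuracy parameter $\min\{\varepsilon/2,\ c-c',\ 1/2\}$.

By Lemma 6, $H(\pi\mid X)=o(p\log p)$. By Markov's inequality, with high probability the true $\pi$ has posterior probability at least $e^{-\gamma p\log p}$. Lemma 4 with $F=E$ proves part 1. ∎

### D. Comparison with independent samples

As $\beta\to0$ with $D$ fixed,
$$
\mathcal I=D\beta^2+O(\beta^3).\tag{9}
$$
Indeed, $\log2-H_2(\frac{1+u}2)=u^2/2+O(u^4)$ and $\mathbb Eh_0^2=2D\beta^2+O(\beta^3)$. Hence $H_{\rm nbr}=\log2-D\beta^2+O(\beta^3)$.

To estimate $H_{\rm own}$, let $j$ be a neighbor of the origin. Condition on the entire past except the last value drawn by $j$. That value has conditional log-odds at most $2\beta d+4\beta N$ in magnitude, where $N$ counts the later updates of neighbors of $j$ and is geometric with mean $d$. So the conditional mean of $\tanh h_0$ given the origin's own past is $O(\beta^2)$ in $L^2$. Therefore $H_{\rm own}=\log2-O(\beta^4)$, which gives (9).

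By the high-temperature expansion, the Gibbs measure on the torus has divergence $p(D\beta^2/2+O(\beta^3))$ from the uniform law. This bounds the information in one sample about $E$, whose entropy is $p\log p-O(p)$. Recovering almost all edges from i.i.d. samples thus requires at least $(2-O(\beta))(\log p)/(D\beta^2)$ of them. The dynamics needs only $(1+O(\beta))(\log p)/(D\beta^2)$ updates per node.

## V. A lower bound for general graphs

Outside hyperfinite classes, knowing the unlabeled graph can be a real advantage.

**Theorem 3.** *There are $d$ and $\beta$ such that no algorithm, efficient or not, has the guarantee of Theorem 1 with $\varepsilon=\frac12$ for all $d$-regular graphs with all couplings equal to $\beta$.*

*Proof.* Fix a large $d$ and then a small $\beta$. Start from the all-plus state, and set $T=640(\log p)/(d\beta^2)$. An update can be coupled to a fair coin with failure probability at most $\beta d$. So, as $\beta\to0$, boundedly many spins over a bounded time behave like independent free spins, uniformly in the starting state.

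*A rival who knows the graph succeeds.* Fix a node $i$ and a vector $a\in\{0,\pm1\}^p$ with $a_i=0$ and at most $2d$ nonzero entries. In a slot of length 2, record $(a\cdot\sigma)^2$ at the first update of $i$ in the second half, or zero if there is none. For free spins its mean is at least
$$
(1-e^{-1})(1-e^{-2})\|a\|^2>0.54\|a\|^2 .
$$
For small $\beta$ the mean is therefore at least $\|a\|^2/2$. The ratio $T/\log p$ is large when $\beta$ is small, so Azuma's inequality and a union bound show that, with high probability,
$$
\sum_{\text{updates of }i}(a\cdot\sigma)^2\ge T\|a\|^2/5\qquad\text{for all such }i,a.\tag{10}
$$

Let $\pi'$ have edge set $E'$ and fields $h'$. At one update, the Bhattacharyya coefficient between the two models is at most $e^{-\delta^2/8}$, where $\delta=|\tanh h-\tanh h'|\ge|h-h'|/2$. Hence
$$
\sqrt{\ell_{\pi'}/\ell_\pi}\,\exp\Bigl(\sum\delta^2/8\Bigr)
$$
has mean at most one under $\pi$. On the event (10), $\sum\delta^2/8\ge\beta^2T|E\triangle E'|/80$.

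If $|E\triangle E'|\ge dp/4$, the probability that (10) holds and $\ell_{\pi'}\ge\ell_\pi$ is therefore at most $p^{-2p}$. A union bound over the $p!$ bijections shows that maximum likelihood finds at least $3dp/8$ true edges with high probability.

*An algorithm that does not know the graph fails.* An algorithm with the guarantee of Theorem 1 would output at most $dp$ pairs containing at least $dp/4$ edges.

Let $G$ be a uniformly random $d$-regular graph. By the configuration model, a fixed set of $dp$ pairs contains $dp/4$ edges with probability at most $e^{O(p)}p^{-dp/4}$. By (2), the data must then carry information at least $(d/4-o(1))p\log p$ about $E$.

This information is at most the average divergence of the records from $\lambda^{\otimes p}$. Each update contributes at most $\mathbb Eh_i^2$ to that divergence. After a bounded initial time, $\mathbb Eh_i^2\le2d\beta^2$ by the comparison with free spins. The information is thus at most
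$$
2d\beta^2p\,(T+\log p)+O(p)\le1281\,p\log p ,
$$
which is a contradiction for $d>5124$. ∎

## VI. Discussion

On hyperfinite graphs, neither ignorance of the model nor the restriction to polynomial time costs anything at leading order in the observation time. On lattices that time is set by a single quantity, the transfer entropy rate.

Two questions remain. The runtime of ScaleAndTest is a polynomial of large degree, and we do not know how close an algorithm with runtime near $p^2$ can come to the threshold. For random regular graphs, Theorem 3 shows that the benchmark must be a rival who does not know the graph. Whether an efficient algorithm can match that rival is open.

## References

[1] G. Bresler, D. Gamarnik, D. Shah, "Learning graphical models from the Glauber dynamics," arXiv:1410.7659, 2014.

[2] A. Dutt, A. Lokhov, M. Vuffray, S. Misra, "Exponential reduction in sample complexity with learning of Ising model dynamics," ICML, 2021.

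[3] J. Gaitonde, E. Mossel, "A unified approach to learning Ising models: beyond independence and bounded width," STOC, 2024.

[4] J. Gaitonde, A. Moitra, E. Mossel, "Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics," STOC, 2025.

[5] J. Gaitonde, A. Moitra, E. Mossel, "Better models and algorithms for learning Ising models from dynamics," arXiv:2507.15173, 2025.

[6] E. Shen, T. Wu, M. Majid, A. Moitra, "Learning Gaussian graphical models from a Glauber trajectory without mixing," arXiv:2606.31230, 2026.

[7] V. Tirukkonda, G. Dasarathy, "Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics," arXiv:2607.18559, 2026.

[8] N. Santhanam, M. Wainwright, "Information-theoretic limits of selecting binary graphical models in high dimensions," IEEE Trans. Inf. Theory, 2012.

[9] J. Scarlett, V. Cevher, "On the difficulty of selecting Ising models with approximate recovery," IEEE Trans. Signal Inf. Process. Netw., 2016.

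[10] A. Orlitsky, A. T. Suresh, "Competitive distribution estimation: why is Good–Turing good," NeurIPS, 2015.

[11] G. Valiant, P. Valiant, "Instance optimal learning of discrete distributions," STOC, 2016.

[12] D. Cullina, P. Mittal, N. Kiyavash, "Fundamental limits of database alignment," ISIT, 2018.

[13] G. Reeves, J. Xu, I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," COLT, 2019.

[14] N. Linial, A. Samorodnitsky, A. Wigderson, "A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents," Combinatorica, 2000.

[15] T. Schreiber, "Measuring information transfer," Phys. Rev. Lett., 2000.

[16] L. Barnett, J. Lizier, M. Harré, A. Seth, T. Bossomaier, "Information flow in a kinetic Ising model peaks in the disordered phase," Phys. Rev. Lett., 2013.

[17] N. Alon, P. Seymour, R. Thomas, "A separator theorem for nonplanar graphs," J. Amer. Math. Soc., 1990.

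[18] T. Liggett, *Interacting Particle Systems*, Springer, 1985.

[19] T. Bodineau, "Translation invariant Gibbs states for the Ising model," Probab. Theory Related Fields, 2006.

[20] A. Raoufi, "Translation-invariant Gibbs states of the Ising model: general setting," Ann. Probab., 2020.
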